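# Minimax Optimal Semi-Supervised Conditional Diffusion without Structural Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label-augmented conditional diffusion (LACD) trains one score network on labeled and unlabeled data by giving the latter a trivial label. Su, Gao, Zhou and Huang (2026) bounded its error under a structural consistency condition and left optimality open. We show that this condition essentially forces the data to be independent of the label, and we remove it. With a suitable randomized penalty, LACD attains the minimax risk up to a constant factor and an additive $1/N$, in total variation and Wasserstein-1 distance simultaneously, over every model satisfying a mild regularity condition. No density lower bound is needed. We then determine the rates. Exponential families have the rate of Su et al., without logarithms outside one borderline case. Location families have three regimes; for two close classes, the effective sample size can be the geometric mean of the labeled and total sample sizes. In a latent variable example, unlabeled data do not improve the polynomial rate.

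*Keywords:* Semi-supervised learning, diffusion models, conditional distribution, minimax rate, location family

## 1 Introduction

Conditional generation asks for new draws from the law of an object $X\in\mathbb R^d$ given a label $Y$. Diffusion models are a standard tool for this task, and they estimate a single smooth density at the optimal rate (Oko et al., 2023; Dou et al., 2024). Often only $N_\ell$ observations carry labels, while $N_u\gg N_\ell$ do not. The unlabeled observations reveal a mixture of the class distributions, and their value depends on what this mixture says about its components.

Su et al. (2026) proposed LACD, which gives unlabeled observations a label $\varnothing$ and minimizes one denoising score matching (DSM) objective. For $\beta$-Hölder densities bounded away from zero, their Theorem 3.1 states the bounds

$$\widetilde O\Big(N_\ell^{-1/2}+N_u^{-\frac{\beta}{2\beta+d}}\Big)\ \text{ in TV},\qquad \widetilde O\Big(N_\ell^{-1/2}+N_u^{-1/2}+N_u^{-\frac{\beta+1}{2\beta+d}}\Big)\ \text{ in }W_1. \tag{1}$$

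The theorem relies on *structural consistency*, which requires the marginal score error of every network to control its conditional score error. Minimax lower bounds are posed there as an open problem.

Other recent analyses impose different structures. Liu et al. (2026) use a sufficient representation, and their lower bound concerns direct generation without that structure. Yang and Madrid Padilla (2026) assume a compositional offset between the class score and the pooled score, and obtain upper bounds with a nonparametric label term. In classical statistics, the benefit of pooling under exponential tilting is familiar (Fokianos, 2004). Location mixtures have been studied without labels under symmetry (Bordes et al., 2006), and Belomestny and Goldenshluger (2021) treat deconvolution by a fixed, known discrete law. These works do not settle whether label augmentation is optimal, nor the two-sample rate when shifts and class weights are unknown.

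In this work, we strengthen the theorem of Su et al. in three respects.

- **Hypotheses.** We remove structural consistency and the density lower bound. Proposition 3.1 shows why the former must go.
- **Conclusion.** A regularized minimizer of the same objective is minimax optimal on every regular model, with no logarithmic loss (Theorem 3.1).
- **Sharpness.** We prove upper and lower bounds with matching exponents for the three kinds of example in their paper (Theorem 3.2). For location families, (1) holds with separated shifts and fails by a polynomial factor without separation.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Problem Setup

Let $Q$ be the law of $(X,Y)$, where $Y\in\mathcal Y=\{0,\dots,K-1\}$ and $K\ge2$. Write $\pi_y$ for the class probabilities, $P_y$ for the law of $X$ given $Y=y$, and $P_\varnothing=\sum_y\pi_yP_y$.

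We observe $N_\ell\ge2$ pairs from $Q$ and $N_u\ge0$ draws from $P_\varnothing$, all independent, and set $N=N_\ell+N_u$. The augmented label $\widetilde Y_i$ is $Y_i$ for $i\le N_\ell$ and $\varnothing$ otherwise.

With $\mathsf d_0=\mathrm{TV}$ and $\mathsf d_1=W_1$, the loss and the minimax risk over a model $\mathcal Q$ are

$$L_a(Q,\widehat P)=\sum_y\pi_y\,\mathsf d_a(P_y,\widehat P_y),\qquad \mathcal R_a=\inf_{\widehat P}\sup_{Q\in\mathcal Q}\mathbb E\,L_a(Q,\widehat P),\qquad a\in\{0,1\}.$$

The infimum includes randomized estimators.

### 2.2 Model Specification

The optimality result needs no structural model. To compute rates, we formalize the idea of a shared function combined with a finite-dimensional class parameter.

Write $\beta=\beta_0+\theta$, with $\beta_0\ge0$ an integer and $\theta\in(0,1]$. The Hölder norm $\|g\|_\beta$ on $[0,1]^d$ is the largest sup norm of a derivative of order at most $\beta_0$, plus the largest $\theta$-Hölder constant of a derivative of order $\beta_0$. For $B\ge2$, let $\mathcal F$ be the set of densities on $[0,1]^d$ with $\|f\|_\beta\le B$. Functions are extended by zero outside the cube.

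A *shared-component model* draws a latent $Z\sim f$, and then draws $(X,Y)$ from a Markov kernel $A_\Phi(\cdot\mid Z)$:

$$\mathcal Q=\{A_\Phi f:\ f\in\mathcal F,\ \Phi\in\mathcal W\},\qquad A_\Phi f=\int A_\Phi(\cdot\mid z)f(z)\,dz. \tag{2}$$

Both $f$ and $\Phi$ are unknown.

### 2.3 Regularized Label-Augmented Conditional Diffusion

We use the forward process $dX_t=-X_t\,dt+\sqrt2\,dW_t$; other schedules are time changes of it. Its transition density $\phi_t(\cdot\mid x)$ is that of $N(e^{-t}x,\sigma_t^2I_d)$, where $\sigma_t^2=1-e^{-2t}$. Let $p_t$ be the density of $X_t$ when $X_0\sim P$. The DSM loss and the Fisher loss of a vector field $s$ are

$$\ell(x;s)=\int_\tau^T\mathbb E\big[|s(X_t,t)-\nabla\log\phi_t(X_t\mid x)|^2\,\big|\,X_0=x\big]dt,$$

$$\mathcal L(s;P)=\int_\tau^T\mathbb E|s(X_t,t)-\nabla\log p_t(X_t)|^2dt.$$

Take $T=2\log N$ and $\tau=N^{-13/\gamma}$. The exponent $\gamma$ and the cube $\mathcal X$ used below come from Assumption A. Embed $y$ as the one-hot vector $e_y$, and put $e_\varnothing=0$.

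**Candidates.** Fix a finite $N^{-2}$-net $Q^1,\dots,Q^J\in\mathcal Q$ in total variation. For each $j$, fix a bounded ReLU network $s_j(x,e,t)$ such that $s_{j,\tilde y}=s_j(\cdot,e_{\tilde y},\cdot)$ satisfies

$$\mathcal L(s_{j,\tilde y};P^j_{\tilde y})\le N^{-3},\qquad \tilde y\in\mathcal Y\cup\{\varnothing\}. \tag{3}$$

Under Assumption A the net exists by the Kolmogorov–Riesz theorem. For $t\in[\tau,T]$ the scores are continuous with linear growth, and $X_t$ has Gaussian tails. Uniform approximation on a large cube, followed by clipping, therefore gives (3).

**Training.** Given a probability vector $\nu$ and independent standard exponential variables $E_j$, let

$$\hat\jmath=\arg\min_j\Big\{\sum_{i=1}^N\ell(X_i;s_{j,\widetilde Y_i})+\mathrm{pen}_j\Big\},\qquad \mathrm{pen}_j=\log\frac{E_j}{\nu_j}-\sum_{i\le N_\ell}\log\pi^j_{Y_i}. \tag{4}$$

The first sum is the LACD objective. The penalty uses the data only through the class counts.

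**Sampling.** Starting from $N(0,I_d)$, run

$$d\widehat X_t=\{\widehat X_t+2s_{\hat\jmath,y}(\widehat X_t,T-t)\}\,dt+\sqrt2\,dW_t .$$

Let $\widehat P_y$ be the law of the projection of $e^\tau\widehat X_{T-\tau}$ onto $\mathcal X$.

### 2.4 Examples of conditional models

#### 2.4.1 Location family

Let $Y\sim\pi$ be independent of $Z$ and set $X=Z+\mu_Y$, so that $p(x\mid y)=f(x-\mu_y)$. The parameter $\Phi=(\pi,\mu)$ ranges over

$$\pi_y\ge2^{-K},\qquad \mu_y\in[-1,1]^d,\qquad \min_{y\ne y'}|\mu_y-\mu_{y'}|\ge\Delta .$$

The separation $\Delta\in[0,1/(2K)]$ may depend on the sample sizes.

#### 2.4.2 Exponential family

Let $S=(1,S_1,\dots,S_q)$, $q\ge1$, consist of known $\beta$-Hölder functions that are linearly independent on every nonempty open subset of the cube. Set $X=Z$ and

$$\mathbb P(Y=y\mid X=x)=\eta_\Phi(y\mid x)\propto\exp\langle\Phi_y,S(x)\rangle,$$

where $\Phi_0=0$ and $\Phi_y\in[-B,B]^{q+1}$ for $y\ge1$. The class densities are exponential tilts of an unknown base density.

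#### 2.4.3 Latent variable model

Let $Y$ be uniform on $\{0,1\}$ and independent of $Z$. The decoder outputs $X=Z$ if $Y=0$, and the reflection $X=\mathbf 1-Z$ if $Y=1$.

## 3 Convergence Analysis

**Notation.** Constants in $\lesssim$ and $\asymp$ may depend on fixed model parameters, but never on $N_\ell$, $N_u$ or $\Delta$. Fix a smooth symmetric probability density $k$ supported in the unit ball, and let $k_h=h^{-d}k(\cdot/h)$. For a signed measure $v$ on $\mathbb R^d$, put

$$\|v\|_{(0)}=|v|(\mathbb R^d),\qquad \|v\|_{(1)}=\int_0^1\|k_h*v\|_{L^1}\,dh.$$

For a measure on $\mathbb R^d\times\mathcal Y$, sum these norms over its components $v_y$.

**Information.** In model (2), take $Z$ uniform and let $Ug=\mathbb E[g(Z)\mid X,Y]$ and $Vg=\mathbb E[g(Z)\mid X]$. The two samples carry the information

$$I_\Phi(g,g')=N_\ell\,\mathbb E[Ug\,Ug']+N_u\,\mathbb E[Vg\,Vg'],\qquad I_\Phi(g)=I_\Phi(g,g).$$

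Call a finite family $(g_j)$ *admissible* if $\int g_j=0$ for all $j$ and $\sum_j\|g_j\|_\beta^2\le1$. Write $g_c=\sum_jc_jg_j$ and $\mathbf I=(I_\Phi(g_j,g_l))_{j,l}$. Define

$$\mathfrak r_a=\sup_{\Phi,\ (g_j)\text{ admissible}}\mathbb E\|A_\Phi G\|_{(a)},\qquad G=g_c,\quad c\sim N\big(0,(\mathrm{Id}+\mathbf I)^{-1}\big). \tag{5}$$

This quantity measures the uncertainty about the shared component that remains after both samples are seen.

### 3.1 Error Decomposition

**Assumption A (Regularity).** There are $C_0\ge1$ and $\gamma\in(0,1]$ such that the following holds for all $Q\in\mathcal Q$ and $y\in\mathcal Y$. We have $\pi_y\ge1/C_0$, and $P_y$ has a density $p(\cdot\mid y)\le C_0$, supported in $\mathcal X=[-C_0,C_0]^d$, with

$$\|p(\cdot+u\mid y)-p(\cdot\mid y)\|_{L^1}\le C_0|u|^\gamma,\qquad u\in\mathbb R^d.$$

**Assumption B (Shared Component).** The model has the form (2), with $\mathcal W\subset[-C_0,C_0]^{d_\Phi}$ and $\mathrm{TV}(A_\Phi f,A_{\Phi'}f)\le C_0|\Phi-\Phi'|^\gamma$ for all $f\in\mathcal F$. A known kernel corresponds to $d_\Phi=0$.

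Hölder densities on a cube, with class probabilities bounded below, satisfy Assumption A with $\gamma=\beta\wedge1$. The densities may vanish, and the classes may have different supports. All three examples satisfy both assumptions.

For comparison, we recall Assumption 3 of Su et al. For shared network parameters $\vartheta$, let $\Delta_{\rm m}(\vartheta)$ be the marginal Fisher loss. Let $\Delta_{\rm c}(\vartheta)$ be the class-averaged conditional Fisher loss, minimized over the class embeddings. With $\bar\vartheta$ the population minimizer, they require

$$|\Delta_{\rm c}(\vartheta)-\Delta_{\rm c}(\bar\vartheta)|\le c_1|\Delta_{\rm m}(\vartheta)-\Delta_{\rm m}(\bar\vartheta)|\quad\text{for all }\vartheta. \tag{6}$$

**Proposition 3.1.** Suppose that (6) holds and that the class contains a network $\vartheta_0$ that ignores its embedding input. If $\Delta_{\rm c}(\bar\vartheta)$, $\Delta_{\rm m}(\bar\vartheta)$ and $\Delta_{\rm m}(\vartheta_0)$ are at most $\epsilon^2$, then

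$$\int_\tau^T\mathbb E|\nabla\log p_t(X_t\mid Y)-\nabla\log p_t(X_t)|^2dt\le(1+c_1)\epsilon^2. \tag{7}$$

If this holds for a fixed law and a fixed $c_1$ along a sequence with $\epsilon\to0$, $\tau\to0$ and $T\to\infty$, then $X$ and $Y$ are independent.

Their Lemma 3.3 makes $\Delta_{\rm c}(\bar\vartheta)$ and $\Delta_{\rm m}(\bar\vartheta)$ tend to zero. Freezing the embedding at its unlabeled value gives a suitable $\vartheta_0$, and only enlarges the bound on the first-layer biases by a constant factor. With this much slack in the weight bound, (6) excludes every fixed law with informative labels.

Our analysis replaces (6) by three lemmas. Let $\mathcal B_a$ be the largest Bayes risk for $L_a$ over priors on the net, so that $\mathcal B_a\le\mathcal R_a$. The first lemma controls the cost of score matching and sampling.

**Lemma 3.1.** Under Assumption A, there is a deterministic $\nu$ for which the estimator of Section 2.3 satisfies

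$$\sup_{Q\in\mathcal Q}\mathbb E\,L_a(Q,\widehat P)\lesssim\mathcal B_a+N^{-1}\qquad\text{for both }a=0,1.$$

The second separates the cost of the shared component from that of the class parameter.

**Lemma 3.2.** Under Assumptions A and B, the net can be chosen so that $\mathcal B_a\lesssim\mathfrak r_a+\sqrt{d_\Phi\log N/N_\ell}$.

The third shows that the shared-component term is unavoidable.

**Lemma 3.3.** Under Assumptions A and B, $\mathfrak r_a(\log N)^{-a-1/2}\lesssim\mathcal R_a+N_\ell^{-1/2}$.

Together they give the main theorem.

**Theorem 3.1.** Let $\mathcal Q$ satisfy Assumption A, and let $N_\ell\ge2$ and $N_u\ge0$.

(i) There is a deterministic $\nu$ such that regularized LACD satisfies, for both $a=0,1$,

$$\mathcal R_a\le\sup_{Q\in\mathcal Q}\mathbb E\,L_a(Q,\widehat P)\le C\,(\mathcal R_a+N^{-1}),$$

where $C$ depends only on $d$, $K$, $C_0$ and $\gamma$.

(ii) If Assumption B also holds, then

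$$\mathcal R_a\lesssim\mathfrak r_a+\sqrt{\frac{d_\Phi\log N}{N_\ell}}+\frac1N,\qquad \mathcal R_a+N_\ell^{-1/2}\gtrsim\frac{\mathfrak r_a}{(\log N)^{a+1/2}}.$$

By part (i), whenever any estimator achieves (1) uniformly over a regular class, regularized LACD does too. It also achieves every improvement on (1) that the class permits, down to order $1/N$.

### 3.2 Rates for the Examples

Define

$$N_*=N_\ell^{\,1-\frac1{2K-2}}N^{\frac1{2K-2}},\qquad \delta=\min\Big\{N_*^{-\frac1{2\beta+d}},\ (N\Delta^{2K-3})^{-\frac1{2\beta+d}},\ N^{-\frac1{2\beta+d+2K-3}}\Big\}. \tag{8}$$

The middle term is omitted when $\Delta=0$.

**Theorem 3.2.** Let $B$ be a sufficiently large constant, and let $N_\ell$ exceed a constant. For $a\in\{0,1\}$, the following bounds hold for $\mathcal R_a$, and hence for the worst-case risk of regularized LACD.

(i) *Location family:*

$$N_\ell^{-1/2}+\delta^{\beta+a}\ \lesssim\ \mathcal R_a\ \lesssim\ N_\ell^{-1/2}\log N_\ell+\delta^{\beta+a}.$$

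(ii) *Exponential family:*

$$\mathcal R_a\asymp N_\ell^{-1/2}+N^{-\frac{\beta+a}{2\beta+d}}.$$

(iii) *Latent variable model:*

$$\mathcal R_a\asymp N_\ell^{-1/2}+N_\ell^{-\frac{\beta+a}{2\beta+d}}.$$

When $(a,d)=(1,2)$, the upper bounds in (ii) and (iii) have the additional terms $N^{-1/2}\log N$ and $N_\ell^{-1/2}\log N_\ell$, respectively.

| Setting | Nonparametric term | Matching lower bound |
|---|---|---|
| Su et al., under (6) | $N_u^{-\frac{\beta+a}{2\beta+d}}\operatorname{polylog}N$ | not given |
| Exponential family | $N^{-\frac{\beta+a}{2\beta+d}}$ | yes |
| Location, fixed $\Delta>0$ | $N^{-\frac{\beta+a}{2\beta+d}}$ | yes |
| Location, $\Delta=0$ | $N_*^{-\frac{\beta+a}{2\beta+d}}\wedge N^{-\frac{\beta+a}{2\beta+d+2K-3}}$ | yes |
| Latent variable model | $N_\ell^{-\frac{\beta+a}{2\beta+d}}$ | yes |

*Table 1: Rates in TV ($a=0$) and $W_1$ ($a=1$), apart from terms of order $N_\ell^{-1/2}$ up to logarithms.*

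For two classes, $N_*=\sqrt{N_\ell N}$, and the lower bound $\delta^{\beta+a}$ already holds with equal class weights. The nonparametric TV term in (1) reaches $N_\ell^{-1/2}$ with about $N_\ell^{1+d/(2\beta)}$ observations. A location family without separation needs $N_\ell^{1+(d+2K-3)/(2\beta)}$, so the number of classes enters the exponent.

The laws used for the lower bound in (iii) have Hölder densities between $1/2$ and $3/2$ on a common cube. Thus (1) becomes false if (6) is simply deleted, and a model-dependent rate is necessary.

## 4 Conclusion

The label-augmented DSM objective supports minimax optimal conditional generation without structural consistency. The value of unlabeled data is determined by the model: the effective sample size can be $N$, $N_\ell$, or a weighted geometric mean of the two.

These guarantees are statistical. The estimator uses knowledge of the model class, its networks may be larger than those of Su et al., and $\nu$ comes from a fixed-point argument. We do not prove computational efficiency, or optimality of the unpenalized minimizer over a full ReLU class. Logarithmic gaps remain in the characterization by (5), in the label term for location families, and for $W_1$ in dimension two.

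## Supplementary Material

Throughout, $n=N_\ell$, and we drop the subscript from $I_\Phi$.

### S.1 Proof of Proposition 3.1

Since $\nabla\log p_t(X_t)=\mathbb E[\nabla\log p_t(X_t\mid Y)\mid X_t]$, Pythagoras' theorem shows that the left side of (7) equals $\Delta_{\rm c}(\vartheta_0)-\Delta_{\rm m}(\vartheta_0)$. By (6), $\Delta_{\rm c}(\vartheta_0)\le(1+c_1)\epsilon^2$, which proves (7).

In the limit, the integrand vanishes for some $t>0$. The noised densities are smooth and positive, so $p_t(\cdot\mid y)=p_t$ for every class of positive probability. Gaussian convolution is injective, and hence $P_y=P_\varnothing$. ∎

### S.2 Proof of Lemma 3.1

We show that (4) nearly samples from a posterior. We then use the classical comparison of a posterior draw with the Bayes rule, as in Cover and Hart (1967), and the fixed-point map of Nash (1951).

Let $P$ be compactly supported, let $s$ be bounded and Lipschitz, and let $q_s$ be the density at time $T-\tau$ of the backward process driven by $s$. We use two known facts:

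$$\mathrm{KL}(p_\tau\|q_s)\le\mathrm{KL}(p_T\|N(0,I_d))+\mathcal L(s;P), \tag{S1}$$

$$\mathbb E_P\,\ell(X;s)=\mathcal L(s;P)+\mathrm{MI}(X_0;X_\tau)-\mathrm{MI}(X_0;X_T). \tag{S2}$$

Here MI is mutual information. Inequality (S1) is the Girsanov bound of Song et al. (2021, Theorem 1); both backward drifts are Lipschitz in space on $[\tau,T]$. Identity (S2) combines the identity of Vincent (2011) with the I-MMSE formula of Guo et al. (2005).

**Step 1: the DSM loss defines a sub-probability density.** Let $H_\tau=\frac d2\log(2\pi e\sigma_\tau^2)$ and

$$\kappa_T=\sup_{x\in\mathcal X}\mathrm{KL}(\phi_T(\cdot\mid x)\|N(0,I_d))\lesssim e^{-2T}=N^{-4}.$$

Apply (S1) to the point mass at $x\in\mathcal X$, whose Fisher loss is $\ell(x;s)$. With Jensen's inequality, this gives

$$-\ell(x;s)-H_\tau-\kappa_T\le\int\phi_\tau(z\mid x)\log q_s(z)\,dz\le\log\int\phi_\tau(z\mid x)q_s(z)\,dz.$$

Since $\int\phi_\tau(z\mid x)\,dx=e^{d\tau}$, the function

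$$w_s(x)=\exp\{-\ell(x;s)-H_\tau-\kappa_T-d\tau\}$$

satisfies $\int_{\mathcal X}w_s\le1$.

**Step 2: this density is accurate.** Take $P=P^j_{\tilde y}$, with density $p$, and $s=s_{j,\tilde y}$. The density bounds in Assumption A pass to mixtures, so they also hold for $\tilde y=\varnothing$.

Let $p'$ be the density of $e^\tau X_\tau$. It is the convolution of $p$ with a Gaussian of variance $e^{2\tau}-1$, so $\|p'-p\|_{L^1}\lesssim\tau^{\gamma/2}$. With $\mathsf H$ denoting differential entropy, $\mathrm{MI}(X_0;X_\tau)=\mathsf H(p')-d\tau-H_\tau$. By (S2) and (3),

$$\int p\log\frac p{w_s}\le N^{-3}+\kappa_T+\mathsf H(p')-\mathsf H(p).$$

Let $\bar p=(1-\tau)p+\tau\phi$, where $\phi$ is the standard normal density. Then

$$\mathsf H(p')\le-\int p'\log\bar p,\qquad \mathsf H(p)\ge-\int p\log\bar p+\log(1-\tau),$$

and $|\log\bar p(x)|\lesssim\log(1/\tau)+|x|^2$. The Cauchy–Schwarz inequality gives

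$$\mathsf H(p')-\mathsf H(p)\lesssim\tau+\|p'-p\|_{L^1}^{1/2}\log(1/\tau)\lesssim N^{-3}.$$

Therefore $\int p\log(p/w_s)\lesssim N^{-3}$.

**Step 3: comparison with the posterior.** Let $m_j$ be the density of the whole data set under $Q^j$, and define

$$\widetilde m_j=\prod_{i\le n}\pi^j_{Y_i}\prod_{i\le N}w_{s_{j,\widetilde Y_i}}(X_i),\qquad m_\nu=\sum_j\nu_jm_j,\qquad \widetilde m_\nu=\sum_j\nu_j\widetilde m_j.$$

Rule (4) minimizes $E_j/(\nu_j\widetilde m_j)$. Given the data, it therefore selects $j$ with probability $\nu_j\widetilde m_j/\widetilde m_\nu$.

Under the prior $\nu$, the expected KL divergence from the posterior to this selection law equals

$$\sum_j\nu_j\int m_j\log\frac{m_j}{\widetilde m_j}+\int m_\nu\log\frac{\widetilde m_\nu}{m_\nu}.$$

The first term is $O(N^{-2})$ by Step 2. The second is nonpositive by Step 1 and Jensen's inequality. By Pinsker's inequality, the two laws are at expected TV distance $O(1/N)$.

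Let $j\sim\nu$ be the true index and $j'$ a posterior draw. For any estimator $\check P$,

$$L_a(Q^j,P^{j'})\le L_a(Q^j,\check P)+C_0L_a(Q^{j'},\check P).$$

The indices $j$ and $j'$ have the same joint law with the data. Hence $\mathbb E L_a(Q^j,P^{j'})\le(1+C_0)\mathcal B_a$. The losses are bounded, so for every $\nu$,

$$\sum_j\nu_j\,\mathbb E_jL_a(Q^j,P^{\hat\jmath})\lesssim\mathcal B_a+N^{-1}. \tag{S3}$$

**Step 4: choice of $\nu$.** Put

$$F_j(\nu)=\sum_{a=0}^1\frac{\mathbb E_jL_a(Q^j,P^{\hat\jmath})}{\mathcal B_a+N^{-1}},\qquad \bar F(\nu)=\sum_j\nu_jF_j(\nu).$$

Each $F_j$ is continuous on the simplex, because all $\widetilde m_j$ are positive. By Brouwer's theorem, the map

$$\nu_j\mapsto\frac{\nu_j+(F_j-\bar F)_+}{1+\sum_l(F_l-\bar F)_+}$$

has a fixed point. There, $(F_j-\bar F)_+=\nu_j\sum_l(F_l-\bar F)_+$. If the sum were positive, then $F_j>\bar F$ throughout the support of $\nu$, which is impossible. Thus $\max_jF_j\le\bar F\lesssim1$ by (S3).

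By (S1), (3) and the bound on $\|p'-p\|_{L^1}$, we have $\mathrm{TV}(\widehat P_y,P_y^{\hat\jmath})\lesssim N^{-3/2}$. Projection onto $\mathcal X$ does not increase this error, and $W_1\lesssim\mathrm{TV}$ on $\mathcal X$.

Finally, replacing any $Q\in\mathcal Q$ by its nearest net point changes the data law by at most $1/N$ in TV, and the loss by $O(N^{-2})$. ∎

### S.3 Proof of Lemma 3.2

Lemmas 3.2 and 3.3 adapt to two-sample density estimation the comparison between linear rules and Gaussian priors of Juditsky and Nemirovski (2018). The selection step is the minimum-distance method of Yatracos (1985).

**Preliminaries.** Both norms can be written as

$$\|A_\Phi g\|_{(a)}=\int|u_\omega(g)|\,d\lambda(\omega),$$

where the $u_\omega$ are positive linear functionals with $\int u_\omega(1)\,d\lambda=1$. For $a=0$, take $\omega=(x,y)$, $\lambda=A_\Phi1$ and $u_\omega(g)=Ug(x,y)$. For $a=1$, take $\omega=(x,y,h)$ and $u_\omega(g)=k_h*(A_\Phi g)_y(x)$, with Lebesgue and counting measure.

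Let $G$ be as in (5). For any real linear functional $u$,

$$\mathbb E\,u(G)^2=\max\{u(g_c)^2:|c|^2+I(g_c)\le1\}\le\sup\{u(g)^2:\|g\|_\beta\le1,\ I(g)\le1\}. \tag{S4}$$

The inequality holds because $\|g_c\|_\beta\le|c|$. With $\rho(\omega)^2=\mathbb E\,u_\omega(G)^2$, we have $\mathbb E\|A_\Phi G\|_{(a)}=\sqrt{2/\pi}\int\rho\,d\lambda$.

Next, for laws $Q,Q'$ on $\mathcal X\times\mathcal Y$,

$$L_a(Q,P')\lesssim\|Q-Q'\|_{(a)}. \tag{S5}$$

Indeed, $\pi_y(P_y-P'_y)=(Q_y-Q'_y)+(\pi'_y-\pi_y)P'_y$, and $|\pi_y-\pi_y'|\le\|Q_y-Q_y'\|_{(a)}$. This settles $a=0$.

For $a=1$, it remains to bound $W_1$ by the norm $\|\cdot\|_{(1)}$. Let $\psi$ be 1-Lipschitz; on $\mathcal X$ we may take it bounded by a constant. The function $\psi_h=\partial_h(k_h*\psi)$ satisfies $|\psi_h|\le1$, and

$$\psi=k_h*k_h*\psi-2\int_0^hk_t*\psi_t\,dt.$$

Thus $|\int\psi\,dv|\lesssim\|k_h*v\|_{L^1}+\|v\|_{(1)}$. Integrating over $h\in(0,1)$ and using Kantorovich duality proves (S5).

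**Estimating the shared component.** The set $\mathcal F$ is compact in the sup norm. Build the net from a finite net of $\mathcal F$ and a net $\mathcal W_N\subset\mathcal W$ with $\log|\mathcal W_N|\lesssim d_\Phi\log N$. Fix a prior on it.

For each $\Phi$ of positive prior mass, let the conditional prior put mass $\nu_j>0$ on $f_j$. The functions $g_j=\sqrt{\nu_j}(f_j-1)/(B+1)$ are admissible. Under this conditional prior, $f=1+g_b$ for a random vector $b$ with $\mathbb E\,bb^\top=(B+1)^2\mathrm{Id}$.

Use the first $\lceil n/2\rceil$ labeled observations and all unlabeled ones. Their information matrix satisfies $\mathbf I'\succeq\mathbf I/2$. Set

$$\zeta_j=\sum_{i\le\lceil n/2\rceil}Ug_j(X_i,Y_i)+\sum_{i>n}Vg_j(X_i),\qquad \mathbf C=(\mathrm{Id}+\mathbf I')^{-1},\qquad \hat b=\mathbf C\zeta.$$

Relative to uniform $Z$, labeled and unlabeled observations have densities $Uf\le B$ and $Vf\le B$. Hence $\mathbb E[\zeta\mid f]=\mathbf I'b$ and $\mathrm{Cov}(\zeta\mid f)\preceq B\mathbf I'$.

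Since $\hat b-b=-\mathbf Cb+\mathbf C(\zeta-\mathbf I'b)$,

$$\mathbb E(\hat b-b)(\hat b-b)^\top\preceq(B+1)^2\mathbf C\preceq2(B+1)^2(\mathrm{Id}+\mathbf I)^{-1}.$$

Let $\hat v_\Phi=A_\Phi(1+g_{\hat b})$. When $\Phi$ is the true parameter, it follows that $\mathbb E\|\hat v_\Phi-Q\|_{(a)}\lesssim\int\rho\,d\lambda\lesssim\mathfrak r_a$.

**Selecting the class parameter.** This step is needed only if $d_\Phi\ge1$. For each difference $v=\hat v_\Phi-\hat v_{\Phi'}$, define a test function $\psi$ as follows. For $a=0$, it is the sign of $v$. For $a=1$, it is

$$\psi(\cdot,y)=\int_0^1k_h*\operatorname{sign}(k_h*v_y)\,dh .$$

Then $|\psi|\le1$ and $\int\psi\,dv=\|v\|_{(a)}$. Moreover, $|\int\psi\,dv'|\le\|v'\|_{(a)}$ for every $v'$.

Let $\mathbb Q$ be the empirical law of the remaining labeled observations. Choose $\widehat\Phi$ to minimize $\max_\psi|\int\psi\,d(\hat v_\Phi-\mathbb Q)|$. With $\Phi$ the true parameter, the triangle inequality gives

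$$\|\hat v_{\widehat\Phi}-Q\|_{(a)}\le3\|\hat v_\Phi-Q\|_{(a)}+2\max_\psi\Big|\int\psi\,d(\mathbb Q-Q)\Big|.$$

Given $Q$, the test functions are independent of $\mathbb Q$. By Hoeffding's inequality, the last term has expectation $O(\sqrt{d_\Phi\log N/n})$.

Projecting $\hat v_{\widehat\Phi}$ onto the net at most doubles the error. Applying (S5) bounds the Bayes risk of every prior as claimed. ∎

### S.4 Proof of Lemma 3.3

Fix $\Phi$ and an admissible family. We first smooth the family so that its Gaussian combinations have controlled Hölder norm.

**Smoothing.** Let $\mathsf Bg(z)=\mathbb E\,g(\xi/\Lambda)$ be the Bernstein polynomial, where the $\xi_i\sim\mathrm{Bin}(\Lambda,z_i)$ are independent. Put $\Pi g=\mathsf Bg-\int\mathsf Bg$. We have $\|\mathsf Bg-g\|_\infty\lesssim\Lambda^{-(\beta\wedge1)/2}\|g\|_\beta$. For some $\Lambda$ polynomial in $N$, all mean-zero $g$ therefore satisfy

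$$\|\Pi g-g\|_\infty\le\|g\|_\beta/N. \tag{S6}$$

For $|\alpha|\le\beta_0$, let $g^{[\alpha]}$ be $\Lambda^{|\alpha|}$ times the forward difference of order $\alpha$ and step $1/\Lambda$. Up to a factor at most one, $\partial^\alpha\mathsf Bg(z)$ equals $\mathbb E\,g^{[\alpha]}(\xi/\Lambda)$ with $\xi_i\sim\mathrm{Bin}(\Lambda-\alpha_i,z_i)$. The binomial vectors at $z$ and $z'$ can be coupled so that $\mathbb E|\xi-\xi'|/\Lambda\lesssim|z-z'|$.

By Jensen's inequality, $\|\Pi g\|_\beta$ is thus at most a constant times the largest absolute value of the functionals

$$g^{[\alpha]}(z)\quad(|\alpha|\le\beta_0),\qquad \frac{g^{[\alpha]}(z)-g^{[\alpha]}(z')}{|z-z'|^\theta}\quad(|\alpha|=\beta_0),$$

evaluated at grid points. There are polynomially many of them. Each is bounded by $\|g\|_\beta$, because $g^{[\alpha]}$ is an average of translates of $\partial^\alpha g$.

For $c\sim N(0,\mathrm{Id})$, each of these functionals of $g_c$ is centered normal with variance at most one. So for large $C$ the set

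$$E=\{c:\|\Pi g_c\|_\beta\le C\sqrt{\log N}\}$$

has probability at least $0.9$. Choose $\kappa\asymp(\log N)^{-1/2}$, with $\kappa\le1/4$, so that $f_c=1+\kappa\Pi g_c$ lies in $\mathcal F$ and is at least $1/2$ for every $c\in E$.

**Testing.** For densities $f,f'\ge1/2$, bounding KL by $\chi^2$ for each observation gives

$$\mathrm{KL}(\text{data under }A_\Phi f\ \|\ \text{data under }A_\Phi f')\le2I(f-f'). \tag{S7}$$

Fix $\omega$, and let $c_\omega$ attain the maximum in (S4) for $u_\omega$. By (S6) and the bound $I(g)\le N\|g\|_\infty^2$,

$$I(\Pi g_{c_\omega})\le4,\qquad |u_\omega(\Pi g_{c_\omega})|\ge\rho(\omega)-u_\omega(1)/N.$$

Let $R(c)$ be the mean absolute error of any estimator of $u_\omega(f_c)$. If both $c$ and $c+c_\omega$ lie in $E$, their data laws are within $1/2$ in TV, by (S7) and Pinsker's inequality. Hence

$$R(c)+R(c+c_\omega)\ge\tfrac\kappa2|u_\omega(\Pi g_{c_\omega})|.$$

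Integrate against $\min\{\phi(c),\phi(c+c_\omega)\}$. This weight has mass at least $0.6$, since $|c_\omega|\le1$. Requiring both points to lie in $E$ removes mass at most $0.2$. Therefore

$$\int_ER(c)\phi(c)\,dc\ge0.1\,\kappa\,\{\rho(\omega)-u_\omega(1)/N\}.$$

Any estimator $\widehat Q$ of the joint law yields estimators of all the $u_\omega$. For $a=0$, use the density of its absolutely continuous part with respect to $\lambda$. For $a=1$, use $k_h*\widehat Q_y(x)$. Integrating over $\omega$ and taking the supremum in (5) gives

$$\mathfrak r_a\lesssim\sqrt{\log N}\,\sup_Q\mathbb E\|\widehat Q-Q\|_{(a)}+N^{-1}.$$

**Conditional loss.** Given any $\widehat P$, take $\widehat Q_y=\hat\pi_y\widehat P_y$, where $\hat\pi_y$ are the empirical class frequencies. For probability measures, $\|k_h*(P-P')\|_{L^1}\lesssim\min\{1,W_1(P,P')/h\}$. It follows that

$$\mathbb E\|\widehat Q-Q\|_{(a)}\lesssim n^{-1/2}+(\log N)^a\,\mathbb EL_a(Q,\widehat P),$$

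which completes the proof. ∎

**Proof of Theorem 3.1.** Part (i) is Lemma 3.1 together with $\mathcal B_a\le\mathcal R_a$. The upper bound in (ii) follows by applying Lemma 3.1 to the net of Lemma 3.2. The lower bound is Lemma 3.3. ∎

### S.5 Upper bounds in Theorem 3.2

Write $\widehat g(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$, and let $\bar g$ be the density of the $X$-marginal of $A_\Phi g$. The Cauchy–Schwarz inequality and $\mathbb E(Ug)^2\ge\mathbb E(Vg)^2$ give

$$I(g)\ge n\|A_\Phi g\|_{(0)}^2,\qquad I(g)\ge N\|\bar g\|_{L^1}^2. \tag{S8}$$

In each example, $(A_\Phi g)_y$ has a density $T_yg$ supported on a unit cube. Its Hölder norm on that cube is $O(\|g\|_\beta)$.

**Lemma S.1.** Let $M\ge2$, and let $D\ge1$ be an integer. Suppose that, uniformly in $\Phi$ and $y$,

$$|\widehat{T_yg}(\xi)|^2\le v_\Phi(\xi)I(g),\qquad \int_{|\xi|\le R}v_\Phi\lesssim R^D/M\quad(R\ge1).$$

Then $\mathfrak r_0\lesssim M^{-\beta/(2\beta+D)}$ and $\mathfrak r_1\lesssim M^{-(\beta+1)/(2\beta+D)}+M^{-1/2}(\log M)^{\mathbf 1\{D=2\}}$.

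*Proof.* Let $H=T_yG$. Applying (S4) to real and imaginary parts gives $\mathbb E|\widehat H(\xi)|^2\le2v_\Phi(\xi)$. Let $\psi$ be a fixed smooth kernel with compact support, and let $\psi_h=h^{-d}\psi(\cdot/h)$ for $h\le1$. By Cauchy–Schwarz, Plancherel's identity and the rapid decay of $\widehat\psi$,

$$\mathbb E\|\psi_h*H\|_{L^1}\lesssim\Big(\int|\widehat\psi(h\xi)|^2v_\Phi(\xi)\,d\xi\Big)^{1/2}\lesssim(Mh^D)^{-1/2}. \tag{S9}$$

Split the supporting cube into $2^d$ equal subcubes. For each, choose a kernel $\psi$ with integral one and vanishing moments of orders $1,\dots,\beta_0$. Choose its support in one orthant, so that $x-h\operatorname{supp}\psi$ stays inside the cube for all $x$ in the subcube.

Taylor's theorem gives $|\psi_h*T_yg(x)-T_yg(x)|\lesssim h^\beta\|g\|_\beta$ on that subcube. By (S4) and (S9),

$$\mathbb E\|H\|_{L^1}\lesssim h^\beta+(Mh^D)^{-1/2}.$$

Taking $h_*=M^{-1/(2\beta+D)}$ proves the first claim. The second follows from

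$$\int_0^1\mathbb E\|k_h*H\|_{L^1}\,dh\lesssim h_*^{\beta+1}+\int_{h_*}^1(Mh^D)^{-1/2}dh.\qquad∎$$

**Latent variable model.** By (S8), Lemma S.1 applies with $v_\Phi=1/n$ and $(D,M)=(d,n)$. Theorem 3.1(ii) with $d_\Phi=0$ gives the bound. The same argument applies uniformly to each fixed kernel of the exponential family.

**Exponential family.** Let $\widehat\Phi$ minimize the empirical logistic loss $\mathcal E_n$ over $\mathcal W$, using $\lfloor n/2\rfloor$ labeled observations.

The matrix $\int SS^\top f$ is positive definite for every $f\in\mathcal F$, and uniformly so by compactness. The probabilities $\eta_\Phi$ are bounded below. The population logistic loss $\mathcal E$ is therefore uniformly strongly convex on $\mathcal W$, and its gradient vanishes at the true $\Phi$. The first-order condition yields

$$\mathbb E|\widehat\Phi-\Phi|\lesssim\mathbb E\sup_{\mathcal W}|\nabla\mathcal E_n-\nabla\mathcal E|\lesssim n^{-1/2}.$$

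The last step is Dudley's entropy bound for a bounded class that is Lipschitz in a finite-dimensional parameter.

Round $\widehat\Phi$ to a grid of mesh $n^{-1/2}$. Give each of the remaining $N'\ge N/2$ covariates a fresh label drawn from $\eta_{\widehat\Phi}$. Conditionally on $\widehat\Phi$, this produces $N'$ labeled draws from $A_{\widehat\Phi}f$, whose kernel is known.

Apply the preceding bound with $N'$ in place of $n$. Since $\mathrm{TV}(A_{\widehat\Phi}f,A_\Phi f)\lesssim|\widehat\Phi-\Phi|$, the upper bound in (ii) follows.

**Location family.** Put $r=K-1$ and

$$\chi(\zeta)=\sum_y\pi_ye^{i\zeta\cdot\mu_y},\qquad \chi^*(\xi)=\max\{|\chi(\xi+z\mathbf e)|:\ z\in\mathbb C,\ |z|\le1,\ \mathbf e\in\mathbb S^{d-1}\}.$$

The Fourier transform of $\bar g$ is $\chi\widehat g$, and $|\widehat{T_yg}|\le|\widehat g|$ on $\mathbb R^d$.

*Step 1: division by $\chi$.* We avoid the zeros of $\chi$ by passing to a complex circle, a device that goes back to Malgrange (1956). Let $F(z)=\sum_yc_ye^{ib_yz}$ with real $|b_y|\le\sqrt d$. We claim that some $\varrho\in(0,1]$ satisfies

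$$\min_{|z|=\varrho}|F(z)|\gtrsim\max_{|z|\le1}|F(z)|. \tag{S10}$$

Consider all solutions of $\prod_y(\partial_z-ib_y)F=0$, over all such $b$, normalized to have maximum modulus one on the unit disc. Cauchy's estimates bound their initial values at zero. Solutions depend continuously on these values and on $b$, so the family is compact in the uniform norm on the disc.

The functional $\sup_\varrho\min_{|z|=\varrho}|F|$ is continuous. It is positive on this family, because a nonzero entire function has finitely many zeros in the disc. This proves (S10).

By (S8) and bounded support, $|\chi(\zeta)\widehat g(\zeta)|\lesssim\sqrt{I(g)/N}$ whenever $|\operatorname{Im}\zeta|\le1$. Apply (S10) to $F(z)=\chi(\xi+z\mathbf e)$, and the maximum principle to $z\mapsto\widehat g(\xi+z\mathbf e)$. This gives $|\widehat g(\xi)|\chi^*(\xi)\lesssim\sqrt{I(g)/N}$.

Also $|\widehat g(\xi)|^2\le I(g)/n$ by (S8). We may therefore take

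$$v_\Phi(\xi)=\frac C{n+N\chi^*(\xi)^2}.$$

*Step 2: small values of $\chi^*$.* We use the Turán–Nazarov inequality (Nazarov, 1993). For a sum $F$ of at most $K$ exponentials with real frequencies, an interval $\mathcal I$, and a set $E\subset\mathcal I$ of positive measure, it states that

$$\sup_{\mathcal I}|F|\le(C|\mathcal I|/|E|)^{K-1}\sup_E|F|.$$

Apply it to $t\mapsto\chi(t\mathbf e)$, which equals one at $t=0$. It gives $|\{t\in[0,R]:|\chi(t\mathbf e)|\le u\}|\lesssim Ru^{1/r}$. Since $\chi^*\ge|\chi|$, polar coordinates yield

$$|\{|\xi|\le R:\chi^*(\xi)\le u\}|\lesssim R^du^{1/r}. \tag{S11}$$

Now use the ray through $\xi$, with $\mathcal I=[0,R+1]$ and $E=[|\xi|,|\xi|+1]$. This shows that $\chi^*(\xi)\gtrsim R^{-r}$ for $|\xi|\le R$ and $R\ge1$.

We also have $\chi^*\gtrsim\Delta^r$. A union bound over a random direction gives a unit vector $\mathbf e$ for which the numbers $b_y=\mathbf e\cdot\mu_y$ are separated by a constant multiple of $\Delta$. For $F(z)=\chi(\xi+z\mathbf e)$, Cauchy's estimates then give

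$$\chi^*(\xi)\gtrsim\Big|\prod_{y\ne0}(\partial_z-ib_y)F(0)\Big|=\pi_0\prod_{y\ne0}|b_0-b_y|\gtrsim\Delta^r.$$

*Step 3: integration.* Let $u$ be any positive member of $\{\sqrt{n/N},\ \Delta^r,\ R^{-r}\}$. By Steps 1 and 2, $v_\Phi\lesssim N^{-1}(u+\chi^*)^{-2}$ on $\{|\xi|\le R\}$. Splitting into dyadic level sets and using (S11),

$$\int_{|\xi|\le R}v_\Phi\lesssim\frac{R^d}N\sum_{j\ge0}(2^ju)^{1/r-2}\lesssim\frac{R^du^{1/r-2}}N.$$

The three choices of $u$ verify the hypothesis of Lemma S.1 with

$$(D,M)=(d,N_*),\qquad(d,N\Delta^{2r-1}),\qquad(d+2r-1,N).$$

Use the pair that attains the minimum in (8); it has $M\ge n$. Theorem 3.1(ii) gives

$$\mathcal R_a\lesssim\delta^{\beta+a}+n^{-1/2}\log n+\sqrt{\log N/n}.$$

If $N\le N_0:=\lceil n^{(2\beta+d+2r)/(2\beta)}\rceil$, then $\log N\lesssim\log n$, and we are done. Otherwise, keep only $N_0$ observations, including all labeled ones. At that sample size $\delta^\beta\le n^{-1/2}$, so the risk is $O(n^{-1/2}\log n)$. ∎

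### S.6 Lower bounds in Theorem 3.2

Fix a nonzero smooth function $\varphi$ supported in $(0,1)^d$, with $\int\varphi=0$ and $\varphi(\mathbf 1-x)=\varphi(x)$. A *bump of width $h$* is a function $\varphi_z(x)=h^\beta\varphi((x-z)/h)$. It satisfies $\|\varphi_z\|_{L^2}^2\asymp h^{2\beta+d}$. We use the following form of Assouad's argument.

**Lemma S.2.** Fix $\Phi$ such that $P_0$ has density $f$. Let each $g_j$ be a combination of bumps of width $h$ with coefficients in $[-1,1]$, where all the bumps used occupy disjoint cubes in $[0,1]^d$. If

$$\max_jI(g_j)\lesssim1\qquad\text{and}\qquad\sum_j\|g_j\|_{L^2}^2\gtrsim h^{2\beta},$$

then $\mathcal R_a\gtrsim h^{\beta+a}$.

*Proof.* Let $f_\sigma=1+c\sum_j\sigma_jg_j$, with independent uniform signs $\sigma_j$. For a small constant $c$, we have $f_\sigma\in\mathcal F$ and $1/2\le f_\sigma\le3/2$. By (S7), flipping one sign changes the data law by at most $1/2$ in TV. Every estimator of $\sigma_j$ thus errs with probability at least $1/4$.

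Take $\hat\sigma_j$ to be the sign of $\int g_j\,d\widehat P_0$, breaking ties arbitrarily. If it errs, then $|\int g_j\,d(\widehat P_0-P_0)|\ge c\|g_j\|_{L^2}^2$. Every sum $\sum_j\pm g_j$ has sup norm $O(h^\beta)$ and Lipschitz constant $O(h^{\beta-1})$. Hence

$$\mathbb E\,\mathsf d_a(P_0,\widehat P_0)\gtrsim h^{a-\beta}\sum_j\|g_j\|_{L^2}^2\gtrsim h^{\beta+a}.$$

Since $\pi_0$ is bounded below, the claim follows. ∎

**Location family: the term $\delta^{\beta+a}$.** We construct perturbations that nearly cancel in the unlabeled mixture. Take $h=\delta$ and $w=\max\{\Delta,\delta\}$. For large $n$, we have $w\le1/(2K)$. With $\mathbf e_1$ the first coordinate vector, choose

$$\mu_y=yw\mathbf e_1,\qquad\pi_y=2^{-r}\binom ry,\qquad\Lambda=\min\big\{\lceil2(N/n)^{1/(2r)}\rceil,\ \lfloor1/w\rfloor\big\}\ge2.$$

Let $b:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$, and equal to one on $[1/4,3/4]$. Define alternating trains of bumps

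$$g_z=\sum_{l=0}^{\Lambda-1}(-1)^l\,b(l/\Lambda)\,\varphi_{z+lw\mathbf e_1}.$$

The first coordinate of $z$ ranges over $i\Lambda w+i'\delta$, where $0\le i<\lfloor1/(\Lambda w)\rfloor$ and $0\le i'<\lfloor w/\delta\rfloor$. The other coordinates range over $\delta\{0,\dots,\lfloor1/\delta\rfloor-1\}$.

These trains use order $\delta^{-d}$ disjoint cubes. At least a third of the coefficients have modulus one. Thus $\sum_z\|g_z\|_{L^2}^2\gtrsim\delta^{2\beta}$.

In the mixture $\bar g_z=\sum_y\pi_yg_z(\cdot-\mu_y)$, the coefficient of $\varphi_{z+lw\mathbf e_1}$ is

$$(-1)^l2^{-r}\sum_{y=0}^r(-1)^y\binom ry\,b\Big(\frac{l-y}\Lambda\Big).$$

This is an $r$-th difference of $b$, so it is $O(\Lambda^{-r})$. At most $\Lambda+r$ of these coefficients are nonzero. When $Z$ is uniform, the density of $X$ is at least $2^{-r}$ wherever $\bar g_z\ne0$. Consequently,

$$I(g_z)\lesssim\delta^{2\beta+d}\big(n\Lambda+N\Lambda^{1-2r}\big)\lesssim\delta^{2\beta+d}\big(N_*+N\Delta^{2r-1}+N\delta^{2r-1}\big)\le3,$$

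where the last inequality is (8). Lemma S.2 gives $\mathcal R_a\gtrsim\delta^{\beta+a}$.

**Location family: the term $n^{-1/2}$.** Let $\mu_y=y\mathbf e_1/(2K)$ and let $\pi$ be uniform. Obtain $\pi'$ by moving mass $t=cn^{-1/2}$ from class 0 to class 1. Fix a smooth density $u$ supported in $[0,1/2]^d$, and take $B\ge\|u\|_\beta$. Define

$$f=\sum_y\pi'_yu(\cdot-\mu_y),\qquad f'=\sum_y\pi_yu(\cdot-\mu_y).$$

The models $(\pi,\mu,f)$ and $(\pi',\mu,f')$ have the same $X$-marginal. Their joint densities have ratio $1+O(t)$, so the data laws have KL divergence $O(nt^2)$.

Their class-0 means differ by $t/(2K)$, which separates them by order $t$ in both metrics. For small $c$, Le Cam's two-point bound gives $\mathcal R_a\gtrsim n^{-1/2}$.

**Exponential family.** Take $\Phi=0$ and $h=N^{-1/(2\beta+d)}$, and let the $g_j$ be single bumps on a grid. Then $I(g_j)=N\|g_j\|_{L^2}^2\lesssim1$, and Lemma S.2 gives the nonparametric term.

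For the label term, fix $f=1$ and move the coefficient of $S_1$ in $\Phi_1$ from $0$ to $t=cn^{-1/2}$. The unlabeled law does not change, and the KL divergence is $O(nt^2)$. Choose a smooth $\psi$ with $\mathrm{Cov}(\psi,S_1)\ne0$ under the uniform law. At $t=0$, the derivative of $\int\psi\,dP_1$ is $(1-1/K)\mathrm{Cov}(\psi,S_1)\ne0$. The two-point bound again gives $n^{-1/2}$.

**Latent variable model.** Take $h=n^{-1/(2\beta+d)}$. Let each $g_j$ be a grid bump in $\{x_1<1/2\}$ minus its reflection. Then $Vg_j=0$, so $I(g_j)=n\|g_j\|_{L^2}^2\lesssim1$, and Lemma S.2 applies.

Finally, the densities $f=1\pm cn^{-1/2}(x_1-1/2)$ give the same unlabeled law. Their data laws have KL divergence $O(c^2)$, and their class-0 means differ by order $n^{-1/2}$. The two-point bound gives the remaining term. ∎
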